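# A Short Proof of Convergence of the Online Gradient Method with Momentum for BP Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** BP neural networks are commonly trained by the online gradient method with a momentum term. Pan and Xie studied this method for a two-layer network, with adaptive momentum coefficients and a new order of the samples in every cycle. We prove their weak convergence theorem from one inequality, which says that any block of consecutive cycles acts as a single gradient step up to a quadratic error. The proof needs no auxiliary lemma on oscillating sequences, and it covers all positive values of the learning parameters. Their strong convergence theorem is false as printed, because the weights may tend to infinity. We give a counterexample and prove that strong convergence holds in every other case.

## 1. Introduction

A BP neural network learns by moving its weights against the gradient of an error function. In online training the weights are updated after each sample, so an update may increase the total error. The first question is whether the gradient of the error tends to zero (weak convergence). The second is whether the weights themselves converge (strong convergence).

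W. Wu et al. obtained deterministic convergence results for online training [1, 2], and N.M. Zhang treated a two-layer network with momentum and a fixed sample order [3]. C. Pan and G. Xie allowed the order to change in every cycle [4]. Their proof passes through eight lemmas, including a long induction showing that the error decreases from cycle to cycle when the learning rates are small enough.

The general theory of gradient methods offers shorter routes. D.P. Bertsekas and J.N. Tsitsiklis proved convergence for gradient methods with errors [5], and F. Orabona simplified their analysis [6] (see also [7, 8]). J. Qiu et al. treated reshuffling with constant momentum [9]. Applied to the present algorithm, the method of [5, 6] has four stages:

1. Prove a descent inequality for one cycle.
2. Sum it to show that a weighted series of squared gradient norms converges.
3. Estimate how fast the gradient can change over many cycles.
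4. Use a lemma on sequences to exclude oscillation of the gradient norm.

L. Bottou's variant [10] replaces the last two stages by a second recursive inequality, for the squared gradient norm. Another route groups the iterations into time windows, as in the work of V.B. Tadić [11]. J. Qiu et al. use it for stochastic momentum methods [12], by partitioning the iterations into sufficiently short windows and telescoping a merit function along the partition.

Our proof keeps only the first stage. We observe that the computation for one cycle works unchanged for any number of cycles, with no smallness condition. Applied to one cycle, the resulting inequality shows that the error converges. Applied to a longer block, it then bounds the gradient at the start of the block directly. No series of gradients, oscillation lemma, second recursion or partition is needed.

The use of blocks is the time-window idea of stochastic approximation, and [12] is the closest earlier argument that we know. The final limit is a discrete form of the direct proof of Barbălat's lemma, as given by B. Farkas and S.-A. Wegner [13]. The passage to strong convergence is A.M. Ostrowski's classical argument [14]. Our contribution is the short proof and the correction to [4]. Weak convergence for all parameter values can also be deduced from [5], and the general works above handle noise or unbounded gradients, which do not occur here.

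Section 2 describes the algorithm, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. The online gradient method with momentum for a two-layer network

Let $\{(\xi^j,o^j)\}_{j=1}^J\subset\mathbb R^n\times\mathbb R$ be the training set, $g:\mathbb R\to\mathbb R$ a smooth activation function, and $w\in\mathbb R^n$ the weight vector. The sample errors and the total error are

$$
f_j(w)=\tfrac12\bigl(o^j-g(w\cdot\xi^j)\bigr)^2,\qquad E(w)=\sum_{j=1}^J f_j(w)\ge0. \tag{1}
$$

We write $E_w$ for the gradient of $E$ and $\|\cdot\|$ for the Euclidean norm.

Cycle $m=0,1,\dots$ presents the samples in the order given by a permutation $\pi_m$ of $\{1,\dots,J\}$. The permutations are arbitrary, so the results hold for every outcome of a random arrangement. Put $p_{m,j}=\nabla f_{\pi_m(j)}$. Since a cycle uses each sample once,

$$
\sum_{j=1}^J p_{m,j}(w)=E_w(w)\qquad\text{for all } m \text{ and } w. \tag{2}
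$$

Let $\Delta w^k=w^k-w^{k-1}$. Starting from any $w^{-1},w^0$, the algorithm of [4] is

$$
\Delta w^{mJ+j}=-\eta_m\,p_{m,j}(w^{mJ+j-1})+\tau_{m,j}\,\Delta w^{mJ+j-1},\qquad j=1,\dots,J. \tag{3}
$$

Given $\eta_0>0$ and $N>0$, the learning rates satisfy $1/\eta_{m+1}=1/\eta_m+N$. Thus $\eta_m=\eta_0/(1+N\eta_0m)$, and

$$
0<\eta_m\le\eta_0,\qquad \sum_m\eta_m=\infty,\qquad \sum_m\eta_m^2<\infty. \tag{4}
$$

The momentum coefficients are

$$
\tau_{m,j}=
\begin{cases}
\dfrac{\eta_m^2\,\|p_{m,j}(w^{mJ})\|}{\|\Delta w^{mJ+j-1}\|}, & \Delta w^{mJ+j-1}\ne0,\\[2mm]
0, & \text{otherwise.}
\end{cases} \tag{5}
$$

Nothing below changes if the gradient in (5) is evaluated at the current weight instead of $w^{mJ}$.

## 3. Main results

The assumptions are those of [4].

**Assumption (A1).** The functions $g$, $g'$ and $g''$ are bounded on $\mathbb R$.

**Assumption (A2).** The set $\Omega=\{w: E_w(w)=0\}$ is finite.

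**Theorem 3.1.** Under (A1), for every $N>0$ and $\eta_0>0$, the iteration (3) satisfies

$$
\lim_{k\to\infty}E_w(w^k)=0.
$$

This contains Theorem 3.1 of [4], which requires $N$ to be sufficiently large and $\eta_0$ sufficiently small.

**Theorem 3.2.** Under (A1) and (A2), for every $N>0$ and $\eta_0>0$, either $\|w^k\|\to\infty$, or there is a point $w^*$ with

$$
\lim_{k\to\infty}w^k=w^*,\qquad E_w(w^*)=0.
$$

The same alternative appears, under different assumptions, in [12, Theorem 4.2]. Theorem 3.2 of [4] omits the case $\|w^k\|\to\infty$. The next result shows that no choice of parameters removes this case.

**Proposition 3.3.** There are an activation function, a training set and initial weights such that (A1) and (A2) hold and $E$ attains its minimum, but $\|w^k\|\to\infty$ for every $N>0$ and $\eta_0>0$.

## 4. Proofs

We have $\nabla f_j(w)=h_j(w\cdot\xi^j)\,\xi^j$, where $h_j=(g-o^j)g'$. By (A1), both $h_j$ and $h_j'=(g')^2+(g-o^j)g''$ are bounded. Hence there are constants $B,L>0$ such that, for all $j$, $x$ and $y$,

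$$
\|\nabla f_j(x)\|\le B,\qquad \|\nabla f_j(x)-\nabla f_j(y)\|\le L\|x-y\|. \tag{6}
$$

In particular, $E_w$ is bounded by $JB$ and has Lipschitz constant $JL$.

**Lemma 4.1.** Under (A1) there are constants $C,D>0$ such that, for all integers $0\le m<l$, with $t=\eta_m+\dots+\eta_{l-1}$,

$$
\|w^k-w^{mJ}\|\le Dt\qquad(mJ\le k\le lJ), \tag{7}
$$

$$
t\,\|E_w(w^{mJ})\|^2\le E(w^{mJ})-E(w^{lJ})+Ct^2. \tag{8}
$$

**Proof.** By (5) and (6), a momentum term in cycle $i$ has norm at most $B\eta_i^2$. Each of the $J$ steps of that cycle therefore has length at most $B(1+\eta_0)\eta_i$. Adding these lengths gives (7), with $D=JB(1+\eta_0)$.

Put $x=w^{mJ}$ and $y=w^{lJ}$. For $m\le i<l$ we have $\eta_i\le t$, so (3), (6) and (7) give

$$
\|\Delta w^{iJ+j}+\eta_i\,p_{i,j}(x)\|\le \eta_iLDt+B\eta_i^2\le(LD+B)\,\eta_i t.
$$

Summing over $1\le j\le J$ and $m\le i<l$, and using (2), we get

$$
\|y-x+tE_w(x)\|\le J(LD+B)\,t^2.
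$$

The mean value theorem now yields

$$
E(y)-E(x)\le E_w(x)\cdot(y-x)+JL\|y-x\|^2\le -t\|E_w(x)\|^2+Ct^2,
$$

with $C=J^2B(LD+B)+JLD^2$. ∎

**Proof of Theorem 3.1.** By (8) with $l=m+1$, the nonnegative sequence $E(w^{mJ})+C\sum_{i\ge m}\eta_i^2$ is nonincreasing. The tail sums tend to zero, so $E(w^{mJ})$ converges.

Fix $\varepsilon>0$. Since $\eta_i\to0$ and $\sum\eta_i=\infty$, for every large $m$ we can choose $l>m$ with $\varepsilon\le t\le2\varepsilon$. Dividing (8) by $t$ gives

$$
\|E_w(w^{mJ})\|^2\le\frac{|E(w^{mJ})-E(w^{lJ})|}{\varepsilon}+2C\varepsilon .
$$

The fraction tends to zero as $m\to\infty$, and $\varepsilon$ is arbitrary. Hence $E_w(w^{mJ})\to0$. Finally, for $0\le j<J$, (7) gives $\|E_w(w^{mJ+j})-E_w(w^{mJ})\|\le JLD\eta_m\to0$. ∎

**Proof of Theorem 3.2.** Suppose that $\|w^k\|$ does not tend to infinity. Then $\{w^k\}$ has a cluster point $w^*$, and $E_w(w^*)=0$ by Theorem 3.1.

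By (A2), for every sufficiently small $r>0$ the compact shell

$$
S=\{w: r\le\|w-w^*\|\le2r\}
$$

contains no stationary point, so $\|E_w\|$ has a positive minimum on $S$. By Theorem 3.1, $w^k\notin S$ for all large $k$. Also $\|\Delta w^k\|\le r$ for all large $k$, since the steps in cycle $m$ have length at most $D\eta_m$.

Consequently, for large $k$, the inequality $\|w^k-w^*\|<r$ implies $\|w^{k+1}-w^*\|<2r$, and hence $\|w^{k+1}-w^*\|<r$. As $w^*$ is a cluster point, this inequality holds for arbitrarily large $k$, and therefore for all large $k$. Since $r$ is arbitrarily small, $w^k\to w^*$. ∎

**Proof of Proposition 3.3.** Take $n=J=1$, $\xi^1=1$, $o^1=0$ and $g(s)=s/(1+s^2)$. Then (A1) holds, $E$ attains its minimum at $0$, and

$$
E_w(w)=\frac{w(1-w^2)}{(1+w^2)^3},\qquad \Omega=\{-1,0,1\}.
$$

Start from $w^{-1}=w^0=2$. Since $E_w<0$ on $[2,\infty)$ and the momentum coefficients are nonnegative, induction in (3) gives $\Delta w^k\ge0$ and $w^k\ge2$ for all $k\ge0$. Thus $w^k$ cannot converge to a point of $\Omega$, and Theorem 3.2 shows that $w^k\to\infty$. ∎

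The logistic activation also gives a counterexample: with the single sample $\xi^1=o^1=1$, the set $\Omega$ is empty. The gap in [4] lies in its last lemma, invoked there as Lemma 4.8, which is quoted without the hypothesis that the sequence is bounded.

## 5. Conclusions

Weak convergence of the online gradient method with momentum follows from applying inequality (8) twice, first to one cycle and then to a block of cycles. It holds for all initial weights, all sample orders and all positive $N$ and $\eta_0$. When the stationary set is finite, the weights converge to a stationary point unless they tend to infinity, and this exception does occur.

The proofs of both theorems use only the lower bound on $E$, properties (2), (4) and (6), and the bound $B\eta_m^2$ on the momentum term. They therefore apply to other learning rates and error functions with these properties. For networks with hidden layers, (6) generally holds only on bounded sets, so the remaining task there is to find conditions that keep the weights bounded.

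## References

[1] W. Wu, Y. Xu, Deterministic convergence of an online gradient method for neural networks, J. Comput. Appl. Math. 144 (2002) 335–347.

[2] W. Wu, G. Feng, X. Li, Training multilayer perceptrons via minimization of sum of ridge functions, Adv. Comput. Math. 17 (2002) 331–347.

[3] N.M. Zhang, An online gradient method with momentum for two-layer feedforward neural networks, Appl. Math. Comput. 212 (2009) 488–498.

[4] C. Pan, G. Xie, Convergence of online gradient method with momentum for BP neural network, School of Science, East China University of Science and Technology.

[5] D.P. Bertsekas, J.N. Tsitsiklis, Gradient convergence in gradient methods with errors, SIAM J. Optim. 10 (2000) 627–642.

[6] F. Orabona, Almost sure convergence of SGD on smooth non-convex functions, blog post, Parameter-free Learning and Optimization Algorithms, 2020.

[7] J. Liu, Y. Yuan, On almost sure convergence rates of stochastic gradient methods, Proc. Mach. Learn. Res. 178 (2022), arXiv:2202.04295.

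[8] X. Li, A. Milzarek, A unified convergence theorem for stochastic optimization methods, arXiv:2206.03907.

[9] J. Qiu, B. Ma, A. Milzarek, Random reshuffling with momentum: complexity bounds and last-iterate convergence, arXiv:2404.18452.

[10] L. Bottou, On-line learning and stochastic approximations, in: D. Saad (Ed.), On-line Learning in Neural Networks, Cambridge University Press, Cambridge, 1998.

[11] V.B. Tadić, Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema, Stochastic Process. Appl. 125 (2015) 1715–1755.

[12] J. Qiu, B. Ma, A. Milzarek, Convergence of SGD with momentum in the nonconvex setting: a time window-based analysis, arXiv:2405.16954.

[13] B. Farkas, S.-A. Wegner, Variations on Barbălat's lemma, Amer. Math. Monthly 123 (2016) 825–830, arXiv:1411.1611.

[14] A.M. Ostrowski, Solution of Equations and Systems of Equations, 2nd ed., Academic Press, New York, 1966.
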